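\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Semidefinite Phase Retrieval with Fewer Measurements\\ than Trilateration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trilateration recovers almost every signal in $\C^n$ from $3n-2$ intensity measurements, and it makes the semidefinite relaxation exact. We ask whether an exact relaxation really costs three measurements per entry, and show that it does not. We give $\lceil(5n-3)/2\rceil$ explicit measurement vectors, each with at most three non-zero entries, from which PhaseLift recovers almost every signal. So does a two-stage closed-form algorithm. This count is the exact minimum over two-stage ensembles. More generally, if only $k\le(n+1)/2$ entries of the signal are assumed to be in general position, then $3n-k-1$ measurements are necessary for any method and sufficient for PhaseLift. A second ensemble, of size $\lceil(13n+2)/5\rceil$, is universally rigid at almost every signal, so that no objective function is needed. For configurations in $\R^d$, the same idea lowers the cost of universal rigidity from $d+1$ to $d+O(1/d)$ rank-one measurements per point.
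\end{abstract}

\section{Introduction}

\subsection{Phase Retrieval and Its Relaxation}
An ensemble $\Phi=\{\phi_m\}_{m=1}^M\subset\C^n$ takes the intensity measurements $b_m=|\phi_m^Hx|^2$ of a signal $x\in\C^n$. The task is to find $x$ up to a global phase, or equivalently to find $xx^H$. With $\A(X)=(\phi_m^HX\phi_m)_{m=1}^M$, the PhaseLift relaxation \cite{CESV,CSV} is
\begin{equation}\label{eq:PL}
\text{minimize}\quad \tr X\qquad\text{subject to}\quad \A(X)=\A(xx^H),\quad X\succeq0 .
\end{equation}
We say that \emph{PhaseLift recovers $x$} if $xx^H$ is the only minimizer. We say that $\Phi$ is \emph{universally rigid at $x$} if $xx^H$ is the only feasible point.

Ni, Yue, Cheung and So \cite{NYCS} view the entries of $x$ as sensors in the plane and look for a small ensemble whose network is universally rigid. They first fix $x_1$ and $x_2$, and then locate every other entry from its distances to $0$, $x_1$ and $x_2$. This takes $3n-2$ measurements and works whenever $0,x_1,x_2$ are not collinear. Two of the three distances pay for the coordinates of a sensor. The third prevents it from leaving the plane in the relaxed problem. Our question is whether this third measurement is unavoidable:
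\begin{quote}
\emph{Can a fixed ensemble with fewer than three measurements per entry make the relaxation exact for almost every signal?}
\end{quote}

\subsection{Related Work}
If the decoder is unrestricted, then $2n$ intensity measurements determine almost every signal \cite{BCE,Fin}, and Xu \cite{Xu} recently proved that $2n-1$ never do. Finkelstein's ensemble of size $2n$ \cite{Fin} is decoded by a search over signs, not by a convex program. If Hermitian measurements of arbitrary rank are allowed, then convexity costs nothing. Indeed, Baldwin, Deutsch and Kalev \cite{BDK} showed that the $2n$ measurements of Flammia, Silberfarb and Caves \cite{FSC}, which amount to the first row of $X$ and its trace, single out $xx^H$ among all positive semidefinite matrices when $x_1\ne0$. These measurements are not intensities, and the usual way of simulating them by intensities leads back to $3n-2$.

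Interferometric designs with about $3n$ measurements appear in many places \cite{CESV,PLR,NYCS}, and the count $3n-2$ recurs in recent work on tomography \cite{SVD}. To our knowledge, no smaller leading constant was known for intensity measurements that make a semidefinite relaxation exact almost everywhere. Other guarantees lead to other counts. Kech \cite{Kech} recovers every signal by PhaseLift from $5n-6$ intensities. Huang, Eldar and Sidiropoulos \cite{HES} need only about $2n$ Fourier intensities, but they require a reference entry that dominates the signal, which excludes an open set of signals.

In rigidity theory, the link between universal rigidity and semidefinite localization, and the role of lateration graphs, are due to So, Ye and Zhu \cite{SY,ZSY}. Much sparser universally rigid frameworks exist if the graph may depend on the configuration \cite{KM}. For a graph fixed in advance, the question of the least number of edges was raised on the line by Jord\'an and Nguyen \cite{JN}; see also \cite{DJS}. Our measurements involve three or more points, so our results do not bear on that question.

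\subsection{Our Approach and Main Contributions}
We let one sensor carry information about another. Suppose that we measure the distances from a sensor $h$ to five points that depend linearly on $x_1$ and on an unknown entry $g$. For a suitable choice of the points, two real combinations of the squared distances do not involve $h$, and they give $g\bar x_1$. Once $g$ is known, the other three combinations trilaterate $h$. The entry $g$ thus costs two measurements. All entries of this kind are kept in the plane by one shared quantity, the sum of their squared moduli, as in \cite{FSC,BDK}. This leads to the following results.
\begin{enumerate}
\item PhaseLift recovers almost every signal from $\lceil(5n-3)/2\rceil$ explicit measurements (Theorem~\ref{thm:PL}).
\item An explicit ensemble of size $\lceil(13n+2)/5\rceil$ is universally rigid at almost every signal (Theorem~\ref{thm:UR}).
\item If the assumption on the signal involves only $k$ entries, then any method needs $3n-k-1$ measurements, and universal rigidity needs $3n-k$ when $k\ge2$ (Theorem~\ref{thm:lower}). PhaseLift attains the first bound for all $k\le(n+1)/2$. The second is attained to within one measurement for $k\le(2n+3)/5$.
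\item The least size of a two-stage ensemble with $k$ anchors is exactly $\max\{3n-k-1,\,2n+k-2\}$ (Theorem~\ref{thm:two}). The minimum over $k$ is $\lceil(5n-3)/2\rceil$.
\item In $\R^d$ with $d\ge2$, universal rigidity can be obtained from $(d+\frac5{d+4})n+d^3$ rank-one measurements (Theorem~\ref{thm:d}).
\end{enumerate}
We do not determine the minimum over completely unrestricted ensembles. There the only lower bound we know is $2n$.

\subsection{Organization}
Section~\ref{sec:real} puts the relaxation in geometric form. Section~\ref{sec:main} gives the two constructions, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:d} treats higher dimensions, and Section~\ref{sec:end} concludes.

Inner products are linear in the first argument, $n\ge2$, and $\omega=e^{2\pi i/5}$. We specify a measurement by writing down the function $|\phi^Hx|^2$.

\section{Realizations and Lateration}\label{sec:real}

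Every $X\succeq0$ is a Gram matrix, $X_{jl}=\langle p_j,p_l\rangle$ with $p_1,\dots,p_n\in\C^n$. For a linear form $y=\sum_jc_jx_j$, put $p(y)=\sum_jc_jp_j$. Then $X$ is feasible for \eqref{eq:PL} if and only if $\|p(y)\|^2=|y|^2$ for every measurement $|y|^2$. In that case we call $p$ a \emph{realization}. We have $X=xx^H$ if $p_j=x_je$ for all $j$, where $e$ is a unit vector. A function of $X$ is called \emph{pinned} if it has the same value in all realizations. That value is then its value at $xx^H$.

We use two standard facts. The first is the reason why lateration graphs are universally rigid \cite{ZSY}. The second is the Schur complement argument of \cite{BDK}.

\begin{lem}[Lateration]\label{lem:lat}
Let $W$ be a subspace of a real inner product space, let the points $z_t\in W$ affinely span $W$, and let $h\in W$. If $\|p+z_t\|=\|h+z_t\|$ for all $t$, then $p=h$.
\end{lem}
\begin{proof}
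Subtracting two squared equations gives $\langle p-h,z_t-z_s\rangle=0$, so $p-h\perp W$. Hence $\|p+z_t\|^2=\|h+z_t\|^2+\|p-h\|^2$.
\end{proof}

For complex signals we apply this to the real plane $W=\C e$, with the inner product $\Re\langle\cdot,\cdot\rangle$.

\begin{lem}[Excess Norm]\label{lem:exc}
Suppose that $x_1\ne0$ and that $\|p_1\|^2$ and $\langle p_j,p_1\rangle$ are pinned. Then $e=p_1/x_1$ is a unit vector, and
$$\|p_j\|^2-|x_j|^2=\|p_j-x_je\|^2 .$$
\end{lem}
\begin{proof}
From $\langle p_j,p_1\rangle=x_j\bar x_1$ we get $\langle p_j,e\rangle=x_j$. Now expand the right-hand side.
\end{proof}

For example, the ensemble of \cite{NYCS} pins the Gram matrix of $p_1,p_2$. So $p_2=x_2e$ by Lemma~\ref{lem:exc}. If $0,x_1,x_2$ are not collinear, then Lemma~\ref{lem:lat} gives $p_j=x_je$ for all other $j$, and the ensemble is universally rigid at $x$.

\section{Recovery Below the Trilateration Count}\label{sec:main}

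\subsection{Recovery by PhaseLift}
Given linear forms $a,g,h$, the \emph{pentagon on $(a,g,h)$} consists of the five measurements
\begin{equation}\label{eq:pent}
b_t=|2h+\omega^tg+\omega^{-t}a|^2,\qquad t=0,\dots,4 .
\end{equation}
Its \emph{coefficients} are $c_q=\frac15\sum_{t=0}^4\omega^{-qt}b_t$.

Fix an integer $r$ with $0\le r\le(n-1)/2$, and write $j'=n+2-j$. The ensemble $\Phi_{n,r}$ consists of
\begin{itemize}
\item the measurement $|x_1|^2$;
\item the pentagon on $(x_1,x_j,x_{j'})$, for $2\le j\le r+1$;
\item the measurements $|x_j|^2$, $|x_j-x_1|^2$ and $|x_j-ix_1|^2$, for $r+2\le j\le n-r$.
\end{itemize}
Its size is $1+5r+3(n-1-2r)=3n-2-r$. The following assumption excludes a null set of signals.

\begin{ass}\label{ass:1}
We have $x_1\ne0$, and $|x_j|\ne|x_1|$ for $2\le j\le r+1$.
\end{ass}

\begin{alg}[Two-Stage Recovery with Pentagons]\label{alg:1}\mbox{}

\noindent\textbf{Stage 1: Finding the Anchors}
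\begin{enumerate}
\item Fix the global phase by taking $x_1$ to be the positive square root of the first measurement.
\item For $2\le j\le r+1$, compute the coefficients of the pentagon on $(x_1,x_j,x_{j'})$ and set $x_j=c_2/x_1$.
\item For $r+2\le j\le n-r$, obtain $x_j\bar x_1$, and hence $x_j$, by polarization.
\end{enumerate}
\textbf{Stage 2: Finding the Remaining Entries}
\begin{enumerate}\setcounter{enumi}{3}
\item For $2\le j\le r+1$, use the same pentagon to set
$\displaystyle x_{j'}=\frac{x_1c_1-x_j\bar c_1}{2\,(x_1^2-|x_j|^2)}$.
\end{enumerate}
\end{alg}

\begin{thm}[Exactness of PhaseLift]\label{thm:PL}
Let $x$ satisfy Assumption~\ref{ass:1}. Then PhaseLift recovers $x$ from the $3n-2-r$ measurements of $\Phi_{n,r}$, and Algorithm~\ref{alg:1} recovers it up to a global phase in $O(n)$ operations. For $r=\lfloor(n-1)/2\rfloor$, the number of measurements is $\lceil(5n-3)/2\rceil$.
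\end{thm}

We prove the theorem in three lemmas.

\begin{lem}[Pentagon Identities]\label{lem:pent}
In every realization of a pentagon on $(a,g,h)$,
\begin{gather*}
c_0=4\|p(h)\|^2+\|p(g)\|^2+\|p(a)\|^2,\\
c_1=2\langle p(g),p(h)\rangle+2\langle p(h),p(a)\rangle,\qquad
c_2=\langle p(g),p(a)\rangle .
\end{gather*}
Moreover, if $|g|\ne|a|$, $p(a)=ae$ and $p(g)=ge$ for a unit vector $e$, then $p(h)=he$.
\end{lem}
\begin{proof}
Put $z_{-1}=p(a)$, $z_0=2p(h)$ and $z_1=p(g)$. Then $b_t=\sum_{u,v}\omega^{(u-v)t}\langle z_u,z_v\rangle$. The possible values $-2,\dots,2$ of $u-v$ are distinct modulo $5$, so $c_q=\sum_{u-v=q}\langle z_u,z_v\rangle$ for $q=0,1,2$.

The real-linear map $\zeta\mapsto\zeta g+\bar\zeta a$ of $\C$ has determinant $|g|^2-|a|^2$. If this is non-zero, then the images of the fifth roots of unity are not collinear, and Lemma~\ref{lem:lat} gives $2p(h)=2he$.
\end{proof}

\begin{lem}[Correctness of the Algorithm]
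Under Assumption~\ref{ass:1}, Algorithm~\ref{alg:1} returns $x$ up to a global phase.
\end{lem}
\begin{proof}
Rotate $x$ so that $x_1>0$. By Lemma~\ref{lem:pent}, $c_2=x_jx_1$ and $c_1=2x_j\bar x_{j'}+2x_1x_{j'}$. The first identity justifies Step 2. The second gives $x_1c_1-x_j\bar c_1=2(x_1^2-|x_j|^2)x_{j'}$, which justifies Step 4. In Step 3, subtracting $|x_j-x_1|^2$ and $|x_j-ix_1|^2$ from $|x_j|^2+|x_1|^2$ gives the real and imaginary parts of $2x_j\bar x_1$.
\end{proof}

\begin{lem}[Correctness of the Relaxation]
Under Assumption~\ref{ass:1}, the only minimizer of \eqref{eq:PL} is $xx^H$.
\end{lem}
\begin{proof}
Let $X$ be feasible, with realization $p$, and put $e=p_1/x_1$. For $r+2\le j\le n-r$, Lemma~\ref{lem:lat} gives $p_j=x_je$, because $0,x_1,ix_1$ are not collinear. For $2\le j\le r+1$, Lemma~\ref{lem:pent} shows that $\langle p_j,p_1\rangle$ and $4\|p_{j'}\|^2+\|p_j\|^2$ are pinned. Together with Lemma~\ref{lem:exc}, this yields
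$$\tr X-\|x\|^2=\frac34\sum_{j=2}^{r+1}\bigl(\|p_j\|^2-|x_j|^2\bigr)=\frac34\sum_{j=2}^{r+1}\|p_j-x_je\|^2\ \ge\ 0 .$$
If equality holds, then $p_j=x_je$ for $2\le j\le r+1$. The last part of Lemma~\ref{lem:pent} then gives $p_{j'}=x_{j'}e$, so $X=xx^H$.
\end{proof}

\subsection{Universal Rigidity}
The objective was needed only to control $\sum_{j=2}^{r+1}\|p_j\|^2$. To do without it, we must pin such a sum without paying for its terms one at a time. We arrange for each term to be pinned up to a correction of the form $2\Re\langle p(h_j),p_1\rangle$. The sum of all these corrections is a single inner product, which two measurements can supply.

The \emph{parabola on $(a,g,h)$} consists of the four measurements
\begin{equation}\label{eq:par}
|h+tg+t^2a|^2,\qquad t=-1,0,1,2 .
\end{equation}
Fix an integer $f$ with $1\le f\le2(n-1)/5$, so that $1+2f+\lceil f/2\rceil\le n$. Name the first entries of $x$, in order,
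$$a,\qquad g_1,\dots,g_f,\qquad h_1,\dots,h_f,\qquad h'_1,\dots,h'_{\lceil f/2\rceil},$$
and put $\sigma=h_1+\dots+h_f$. The ensemble $\Psi_{n,f}$ consists of
\begin{itemize}
\item the measurements $|a|^2$, $|\sigma|^2$ and $|\sigma+a|^2$;
\item the parabola on $(a,g_j,h_j)$, for $1\le j\le f$;
\item the pentagon on $(a,\ g_{2l-1}+ig_{2l},\ h'_l)$, for $1\le l\le f/2$;
\item the parabola on $(a,\ ig_f,\ h'_{\lceil f/2\rceil})$, if $f$ is odd;
\item the measurements $|x_j|^2$, $|x_j-a|^2$ and $|x_j-ia|^2$, for each unnamed entry $x_j$.
\end{itemize}
Apart from the first three measurements, there are three for each entry other than $a,g_1,\dots,g_f$, and $2f$ more. The size is therefore $3+3(n-1-f)+2f=3n-f$.

\begin{ass}\label{ass:2}
No product $g_j\bar a$ lies on the real or the imaginary axis, and $|g_{2l-1}+ig_{2l}|\ne|a|$ for $1\le l\le f/2$.
\end{ass}

\begin{thm}[Universal Rigidity]\label{thm:UR}
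The ensemble $\Psi_{n,f}$ is universally rigid at every signal that satisfies Assumption~\ref{ass:2}. For $n\ge4$ and $f=\lfloor2(n-1)/5\rfloor$, its size is $\lceil(13n+2)/5\rceil$.
\end{thm}

Assumption~\ref{ass:2} implies $a\ne0$. Fix a realization $p$ and put $e=p(a)/a$. The next two lemmas show that $p_j=x_je$ for all $j$, which proves the theorem.

\begin{lem}[The Anchors Stay in the Plane]
We have $p(g_j)=g_je$ for $1\le j\le f$.
\end{lem}
\begin{proof}
For a parabola on $(a,g,h)$, the expression $\|p(h)+tp(g)+t^2p(a)\|^2-t^4|a|^2$ equals
$$\|p(h)\|^2+2t\,\Re\langle p(h),p(g)\rangle+t^2\bigl(\|p(g)\|^2+2\Re\langle p(h),p(a)\rangle\bigr)+2t^3\,\Re\langle p(g),p(a)\rangle .$$
This polynomial has degree at most three and is pinned at four values of $t$. So its coefficients are pinned.

Put $z_j=\langle p(g_j),p(a)\rangle$. The coefficients of $t^3$ pin every $\Re z_j$, and also $\Im z_f$ if $f$ is odd. By Lemma~\ref{lem:pent}, the pentagons pin
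$$z_{2l-1}+iz_{2l}=(\Re z_{2l-1}-\Im z_{2l})+i\,(\Im z_{2l-1}+\Re z_{2l}).$$
Hence every $z_j$ is pinned.

Summing the coefficients of $t^2$ over the parabolas on $(a,g_j,h_j)$ shows that
$$\sum_{j=1}^f\|p(g_j)\|^2+2\Re\langle p(\sigma),p(a)\rangle$$
is pinned. The last term is pinned by the first three measurements, so $\sum_j\|p(g_j)\|^2=\sum_j|g_j|^2$. By Lemma~\ref{lem:exc}, $\sum_j\|p(g_j)-g_je\|^2=0$.
\end{proof}

\begin{lem}[The Other Entries Follow]
We have $p_j=x_je$ for all $j>f+1$.
\end{lem}
\begin{proof}
In each parabola on $(a,g,h)$ that we use, $a$ and $g$ are linearly independent over $\R$ by Assumption~\ref{ass:2}. So the points $0$, $a+g$, $a-g$ are not collinear, and Lemma~\ref{lem:lat} gives $p(h)=he$. The pentagons are covered by the last part of Lemma~\ref{lem:pent}, and the unnamed entries by Lemma~\ref{lem:lat}.
\end{proof}

\subsection{Remarks}
A pentagon is the squared modulus of a five-point Fourier transform of the vector $(a,2h,g)$. That the extreme autocorrelation $c_2$ is linear in $g$, given the reference $a$, is the familiar principle of holography. The point here is that the remaining autocorrelations form a trilateration, so that nothing is wasted.

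Theorem~\ref{thm:PL} goes below $3n-2$ for all $n\ge3$, and Theorem~\ref{thm:UR} for all $n\ge9$. Universal rigidity at almost every signal survives an invertible change of variables. We may thus replace each $\phi_m$ by $T^{-1/2}\phi_m$, where $T=\sum_m\phi_m\phi_m^H$. In the language of \cite{BDK}, this gives a rank-1 strictly-complete quantum measurement with $\lceil(13n+2)/5\rceil$ outcomes, all of rank one.

\section{Lower Bounds}\label{sec:lower}

\subsection{Assumptions on Few Entries}
The assumption of \cite{NYCS} concerns two entries of the signal, whereas ours concern a constant fraction of them. We show that this cannot be avoided.

\begin{defi}
Let $1\le k\le n$. A \emph{$k$-entry set} is a set $S=\{x\in\C^n:(x_1,\dots,x_k)\in\Omega\}$, where $\Omega\subseteq\C^k$ is open and non-empty. An ensemble \emph{separates} $S$ if $\A(xx^H)=\A(yy^H)$ with $x,y\in S$ implies $xx^H=yy^H$.
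\end{defi}

If any method recovers all signals of $S$, then the ensemble separates $S$.

\begin{thm}[Cost of an Assumption on $k$ Entries]\label{thm:lower}
Let $S$ be a $k$-entry set, and let $\Phi$ be an ensemble of size $M$.
\begin{enumerate}
\item[(i)] If $\Phi$ separates $S$, then $M\ge3n-k-1$.
\item[(ii)] If $k\ge2$ and $\Phi$ is universally rigid at every signal of $S$, then $M\ge3n-k$.
\end{enumerate}
\end{thm}

Part (i) adapts Finkelstein's argument for ensembles that recover every signal \cite{Fin}. For $u\in\C^n$, define the real-linear map $D_u(w)=\A(uw^H+wu^H)$. Its $m$-th coordinate is $2\Re\bigl(\overline{\phi_m^Hu}\,\phi_m^Hw\bigr)$.

\begin{lem}[Infinitesimal Rigidity]\label{lem:inf}
If $\Phi$ separates an open set $S$ and $0\ne u\in S$, then $\ker D_u=i\R u$.
\end{lem}
\begin{proof}
For real $\epsilon$ we have
\begin{equation}\label{eq:avg}
(u+\epsilon w)(u+\epsilon w)^H-(u-\epsilon w)(u-\epsilon w)^H=2\epsilon\,(uw^H+wu^H).
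\end{equation}
For small $\epsilon$, both $u\pm\epsilon w$ lie in $S$. So $D_u(w)=0$ if and only if $uw^H+wu^H=0$, that is, $w\in i\R u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:inf}, no complex line is orthogonal to all the $\phi_m$. Hence there is a set $J$ of $n-k$ indices such that the forms $\phi_m^Hx$ with $m\in J$, together with $x_1,\dots,x_k$, are a basis of the linear forms. The subspace
$$Z=\{x:\phi_m^Hx=0\text{ for all }m\in J\}$$
projects isomorphically onto the first $k$ entries. So it contains a non-zero $u\in S$. The map $D_u$ has rank $2n-1$, and its coordinates in $J$ vanish. Thus $M-(n-k)\ge2n-1$, which is (i).

Suppose that $k\ge2$ and that equality holds. Then the range of $D_u$ consists of all vectors that vanish on $J$. Choose $v\in Z\setminus\C u$, and then $w$ with $D_u(w)=\A(vv^H)$. By \eqref{eq:avg}, the signal $u+\epsilon w$ has the same measurements as the matrix
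$$(u-\epsilon w)(u-\epsilon w)^H+2\epsilon\,vv^H .$$
For small $\epsilon>0$, the signal lies in $S$ and the matrix is positive semidefinite of rank two. This proves (ii).
\end{proof}

Assumption~\ref{ass:1} defines an $(r+1)$-entry set, so $\Phi_{n,k-1}$ attains (i) for every $k\le(n+1)/2$. In this range PhaseLift needs no more measurements than an arbitrary decoder. Likewise, $\Psi_{n,k-1}$ exceeds (ii) by one for $2\le k\le(2n+3)/5$. For $k=2$, part (ii) shows that the ensemble of \cite{NYCS} is a smallest universally rigid ensemble under the assumption made there.

\subsection{Two-Stage Ensembles}
Theorem~\ref{thm:lower} suggests taking $k$ still larger. We now show that this stops helping at $k=(n+1)/2$ if the anchors are to be read off linearly.

\begin{defi}
An ensemble is \emph{two-stage with $k$ anchors} if it separates some $k$-entry set and each function $x\mapsto x_j\bar x_1$, $1\le j\le k$, is a fixed linear combination of its measurements.
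\end{defi}

Nothing is assumed about how the second stage finds the other entries. The ensemble of \cite{NYCS} is two-stage with two anchors.

\begin{thm}[Optimal Two-Stage Ensembles]\label{thm:two}
For $1\le k\le n$, the least size of a two-stage ensemble with $k$ anchors is
$$\max\{3n-k-1,\ 2n+k-2\}.$$
Consequently, the least size of a two-stage ensemble in $\C^n$ is $\lceil(5n-3)/2\rceil$.
\end{thm}

We need a dimension bound. Let $(\psi_m)_{m\in E}$ be a non-empty finite family of non-zero complex linear forms. For $A\subseteq E$, let $r(A)$ be the complex dimension of the span of the $\psi_m$ with $m\in A$. Let $L(A)$ be the real span of the functions $|\psi_m|^2$ with $m\in A$. Call $E$ \emph{connected} if $L(A)\cap L(E\setminus A)\ne0$ for every non-empty proper subset $A$. The following lemma is a case of Kneser's theorem for codes \cite{MZ}, and of the splitting theorem of Lovitz and Petrov \cite{LP}. We include a proof, which uses an ear decomposition as in \cite{LP}.

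\begin{lem}[Kneser-Type Bound]\label{lem:kneser}
If $E$ is connected, then $\dim L(E)\ge2r(E)-1$.
\end{lem}
\begin{proof}
The inequality $\dim L(A)\ge2r(A)-1$ holds for a singleton. It suffices to enlarge any non-empty $A\ne E$ for which it holds. Choose an inclusion-minimal $B\subseteq E\setminus A$ with $L(B)\cap L(A)\ne0$, and a non-zero $Q=\sum_{m\in B}\lambda_m|\psi_m|^2$ in $L(A)$. By minimality, all $\lambda_m$ are non-zero, the functions indexed by $B$ are linearly independent, and
$$\dim L(A\cup B)=\dim L(A)+|B|-1 .$$
Let $K$ be the common kernel of the forms indexed by $A$, and let $T(x)=(\psi_m(x))_{m\in B}$. Then $T(K)$ has dimension $t=r(A\cup B)-r(A)$. Since $Q\in L(A)$, polarization gives
$$\sum_{m\in B}\lambda_m\psi_m(x)\overline{\psi_m(y)}=0\qquad\text{for all }x\in K\text{ and all }y .$$
So $T(K)$ is orthogonal to the range of $T$ under a non-degenerate Hermitian form on $\C^B$. As $Q\ne0$, the range of $T$ is strictly larger than $T(K)$. Hence $t+(t+1)\le|B|$, and the inequality holds for $A\cup B$.
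\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Stage 1 of Algorithm~\ref{alg:1} obtains $x_j\bar x_1$ linearly for all $j\le n-r$. So $\Phi_{n,r}$ is two-stage with $k$ anchors whenever $r+1\le k\le n-r$. Taking $r=\min\{k-1,n-k\}$ gives the stated size. The two terms of the maximum add up to $5n-3$, and $k=\lfloor(n+1)/2\rfloor$ makes them differ by at most one. The last assertion therefore follows from the first. By Theorem~\ref{thm:lower}, it remains to prove that $M\ge2n+k-2$.

\emph{Step 1: Normalization.} Both defining properties depend only on the real span of the measurements, which contains $|x_1|^2$. Passing to a basis of this span, we may assume that the measurements are linearly independent and are
$$|x_1|^2\qquad\text{and}\qquad|\alpha_mx_1+\psi_m|^2\quad(m\in E),$$
where $|E|=M-1$ and the $\psi_m$ are linear forms in $x_2,\dots,x_n$. By independence, every $\psi_m$ is non-zero. Put
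$$R=\Bigl\{\lambda\in\R^E:\sum_m\lambda_m|\psi_m|^2=0\Bigr\},\qquad\Gamma(\lambda)=2\sum_m\lambda_m\bar\alpha_m\psi_m .$$
Let $G$ be the complex span of the forms $x_2,\dots,x_k$. For each $\gamma\in G$, the function $\Re(\bar x_1\gamma)$ is a real combination of the measurements. Let $\lambda$ be its vector of coefficients on $E$. Setting $x_1=0$ gives $\lambda\in R$, and comparing the terms of degree one in $x_1$ gives $\Gamma(\lambda)=\gamma$. Hence $G\subseteq\Gamma(R)$.

\emph{Step 2: The measurements used by the first stage.} Partition $E$ into as many non-empty sets $E_i$ as possible such that the sum of the $L(E_i)$ is direct. Then each $E_i$ is connected, and $R=\bigoplus_iR_i$, where $R_i$ is supported on $E_i$ and has dimension $\nu_i=|E_i|-\dim L(E_i)$. Let $F_i$ be the complex span of the $\psi_m$ with $m\in E_i$, so that $\Gamma(R_i)\subseteq F_i$. Put
$$I=\{i:\Gamma(R_i)\ne0\},\qquad F=\sum_{i\in I}F_i,\qquad\rho=\dim F,\qquad\delta=\sum_{i\in I}\dim F_i-\rho\ \ge0 .$$

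Let $\tau$ be the dimension of the complex span of $\Gamma(R)$. The space $\Gamma(R)$ has real dimension at most $\sum_{i\in I}\nu_i$, and it contains $G$, which has complex dimension $k-1$. So $\tau\le\sum_{i\in I}\nu_i-(k-1)$. On the other hand, $\Gamma(R)$ contains a non-zero element of each $F_i$ with $i\in I$, and the sum map $\bigoplus_{i\in I}F_i\to F$ has a kernel of dimension $\delta$. So $\tau\ge|I|-\delta$. It follows that $\sum_{i\in I}(\nu_i-1)\ge k-1-\delta$. By Lemma~\ref{lem:kneser},
\begin{equation}\label{eq:used}
\sum_{i\in I}|E_i|\ \ge\ \sum_{i\in I}(2\dim F_i-1+\nu_i)\ \ge\ 2\rho+\delta+k-1\ \ge\ 2\rho+k-1 .
\end{equation}

\emph{Step 3: The other measurements.} Choose $u$ in the separated set with $u_1\ne0$. Let $W$ be the subspace on which $x_1$ and all forms in $F$ vanish. It has real dimension $2(n-1-\rho)$, and $D_u$ is injective on it by Lemma~\ref{lem:inf}. On $W$, the coordinates of $D_u$ that belong to $|x_1|^2$ and to the sets $E_i$ with $i\in I$ are zero. So there are at least $2(n-1-\rho)$ other measurements. With \eqref{eq:used}, we obtain
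\[
M\ \ge\ 1+(2\rho+k-1)+2(n-1-\rho)\ =\ 2n+k-2 .\qedhere
\]
\end{proof}

\section{Localization in Higher Dimensions}\label{sec:d}

Now let $x_1,\dots,x_n\in\R^d$, and allow the measurements $\|\sum_j\phi_jx_j\|^2$ with $\phi\in\R^n$. These are the rank-one measurements of the Gram matrix. Universal rigidity means that every configuration with the same measurements, in any dimension, has the same Gram matrix. Lateration achieves it with $(d+1)n-\binom{d+1}2$ measurements, while the Gram matrix has $dn-\binom d2$ degrees of freedom. For large $d$, almost all of the difference can be removed.

\begin{thm}[Universal Rigidity in $\R^d$]\label{thm:d}
For $n\ge d\ge2$, there is an ensemble of size at most
$$\Bigl(d+\frac5{d+4}\Bigr)n+d^3$$
that is universally rigid at every configuration in which any $d$ of the vectors $x_j$ are linearly independent.
\end{thm}
\begin{proof}
Put $\alpha=\lceil d/2\rceil$, $\beta=\lfloor d/2\rfloor$ and $\kappa=\frac1\alpha+\frac1\beta+\frac1{d-1}$. Since $\alpha\beta\ge(d^2-1)/4$, we have $\kappa\le5/(d-1)$. Let $f\ge0$ be the largest multiple of $\alpha\beta(d-1)$ with $(1+\kappa)f\le n-d$. Call the first $d+f$ points $a_1,\dots,a_d,g_1,\dots,g_f$, and pin the Gram matrix of the $a_i$ with $\binom{d+1}2$ measurements. Split the $g_j$ into groups in three ways, with group sizes $\beta$, $\alpha$ and $d-1$. This makes $\kappa f$ groups, and we assign to each a further point $h$ of its own.

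For a group $G$ of the first splitting, put $A=\{a_1,\dots,a_\alpha\}$. For one of the second, put $A=\{a_{\alpha+1},\dots,a_d\}$. In both cases, measure $\|h+a+g\|^2$ for all $a\in A\cup\{0\}$ and $g\in G\cup\{0\}$. This takes $\alpha\beta+d+1$ measurements. The identity
$$\|h+a+g\|^2-\|h+a\|^2-\|h+g\|^2+\|h\|^2=2\langle a,g\rangle$$
shows that these two splittings together pin every $\langle a_i,g_j\rangle$.

For a group $G$ of the third splitting, let $\mu_G$ be the mean of the $d$ points of $G_0=G\cup\{0\}$. Take the $d+1$ measurements on the left-hand side of
$$\frac1d\sum_{g\in G_0}\|h+g\|^2-\|h+\mu_G+a_1\|^2=\frac1d\sum_{g\in G_0}\|g-\mu_G\|^2-2\langle h+\mu_G,a_1\rangle-\|a_1\|^2 .$$
Measure also $\|\sigma\|^2$ and $\|\sigma+a_1\|^2$, where $\sigma$ is the sum of the points $h$ of the third splitting. Summing the identity over these groups shows that
$$Q(g)=\sum_G\sum_{g\in G_0}\|g-\mu_G\|^2$$
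is pinned. Finally, measure the distances from each unused point to $0,a_1,\dots,a_d$.

Consider another configuration with the same measurements in $\R^N\supseteq\R^d$. After an orthogonal transformation, its first $d$ points are $a_1,\dots,a_d$. Its next $f$ points are then $g_j+q_j$ with $q_j\perp\R^d$. Since $Q(g+q)=Q(g)+Q(q)$, we get $Q(q)=0$. Each $G_0$ contains the origin, so all $q_j$ vanish. Lemma~\ref{lem:lat} now fixes all remaining points, because each set $A\cup G$ of the first two splittings, and each set $G\cup\{a_1\}$ of the third, is a basis of $\R^d$.

The number of measurements is at most
$$\binom{d+1}2+df+(d+1)(n-d-f)+2=(d+1)n-\binom{d+1}2-f+2 .$$
The bound follows from $f\ge\frac{n-d}{1+\kappa}-\alpha\beta(d-1)\ge\frac{d-1}{d+4}\,n-d-\frac{d^3}4$.
\end{proof}

\section{Conclusion}\label{sec:end}
An exact semidefinite relaxation does not require three intensity measurements per entry. For almost every signal, $5/2$ per entry suffice for PhaseLift and $13/5$ for universal rigidity. The first count is exactly optimal among two-stage ensembles, and also among all ensembles whose assumption on the signal involves at most $(n+1)/2$ entries. We do not know whether an ensemble outside both classes can do better, or even whether the best constant for PhaseLift exceeds $2$. We have also not studied the effect of noise.

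\end{document}
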